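# Adversarial Top-$K$ Ranking Beyond Pairs: Thresholds at Dynamic Ranges $\sqrt2$ and $2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suh, Tan and Zhao showed that reversing a fraction $1-\eta$ of pairwise comparisons multiplies the sample complexity of finding the top $K$ of $n$ items by $(2\eta-1)^{-2}$. We determine how much of this factor can be removed by asking annotators to rank $M$ items at a time. Each sample is a Plackett–Luce ranking of a fresh, uniformly random $M$-set, reported backwards with probability $1-\eta$. The scores have a fixed dynamic range $\kappa$. For large $n$, small score gaps and $KM\le(2\eta-1)^2n$, we find the minimax sample complexity for every $M$ and $\kappa$, up to constants depending only on $\kappa$.

For $M=3,4$, the factor disappears if $\kappa<\sqrt2$ and remains in full if $\kappa>\sqrt2$. For $M\ge5$, it disappears if $\kappa<2$; if $\kappa\ge2$, it is added to the inverse squared gap instead of multiplying it. The last obstruction comes from an explicit example: an item exactly twice as good as all the others cannot be detected from rankings of unknown direction, however long they are. Our upper bounds hold for every $K$ and are attained in polynomial time without knowing $\eta$.

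## I. Introduction

Search engines, recommender systems and crowdsourcing platforms often need to select a few good items from noisy human judgments. For pairwise comparisons under the Bradley–Terry–Luce (BTL) model with bounded scores, the cost of this task is known. Identifying the best $K$ of $n$ items takes on the order of $n\log n/\Delta^2$ comparisons, where $\Delta$ is the normalized gap between the $K$-th and $(K+1)$-th scores [2], [3].

Some annotators answer dishonestly. Suh, Tan and Zhao [1], using a model from [4], let each comparison be reversed with probability $1-\eta$. For known $\eta$, they proved that the cost rises to order $n\log n/(\beta^2\Delta^2)$, where
$$\beta:=2\eta-1 .$$
Since this bound is tight for pairs, any improvement must come from richer data. They left the extension to the Plackett–Luce (PL) model [5], [6] as an open direction.

There is a simple reason to expect an improvement. Reversing a list of three items does not change which item is in the middle, so a longer ranking contains information that reversal cannot destroy. We ask when this information suffices to find the top items.

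### A. Main contributions

We consider PL rankings of independent, uniformly random $M$-sets, with scores in $[1,\kappa]$. For large $n$, small $\Delta$ and $KM\le\beta^2n$, we prove matching upper and lower bounds for every $M$ and every fixed $\kappa>1$. Two thresholds appear.

For three or four items, the threshold is $\kappa=\sqrt2$. Below it, counting how often an item is in the middle achieves the adversary-free rate. Above it, the factor $\beta^{-2}$ of [1] cannot be reduced.

For five or more items, the threshold is $\kappa=2$. Below it, the adversary-free rate is again achievable. From $\kappa=2$ on, the sample complexity has order
$$\frac{n\log n}{M}\left(\frac1{\Delta^2}+\frac1{\beta^2}\right).$$
For $K=1$, the second term is necessary for every $M$, even if the sets are chosen adaptively.

The model of [1] has a second natural extension, in which adversaries rank according to the reciprocal scores. In the same parameter range, we show that the full factor $\beta^{-2}$ then persists for every $M$ and $\kappa$.

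### B. Related work

The closest works are [1] and that of Jang *et al.* [7]. The latter showed that the sample complexity of top-$K$ ranking from faithful $M$-wise PL data scales as $1/M$. Saha and Gopalan [8] obtained a similar gain for adaptive queries, and Han and Xu [9] analyzed likelihood methods on general hypergraphs. Our rates for $M=2$ and for $\eta=1$ agree with [1] and [7], and we do not claim those cases as new. Our simplest decision rule is a version of the counting method analyzed by Shah and Wainwright [10]. Later work on annotators of unequal reliability, such as [11], [12], concerns pairwise data.

It is classical that the reverse of a PL ranking is generally not a PL ranking [5], [13]; see also [14]. Our upper bounds exploit this asymmetry. To our knowledge, its consequences for minimax ranking have not been determined before.

Zhao, Piech and Xia [15] proved that mixtures of two PL models are identifiable with four alternatives but not with three. Because of the asymmetry just mentioned, their theorem does not cover a mixture of a PL model and its reverse. Their counterexamples use one distinguished item among equal ones, a family that we also use. Our preliminary spectral step cancels an unknown sign by multiplying two answers. This idea comes from second-moment methods for crowdsourcing and mixtures [16], [17].

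### C. Notations

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $D(\cdot\|\cdot)$ denotes relative entropy. Logarithms are natural. Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$.

## II. Problem Setup

*Preference scores:* Item $i$ has a score $w_i\in[1,\kappa]$, where $\kappa>1$ is fixed and known. Write $w_{(1)}\ge\dots\ge w_{(n)}$ for the sorted scores. For $1\le K<n$, let
$$\Omega_\Delta:=\left\{\boldsymbol w\in[1,\kappa]^n:\ (w_{(K)}-w_{(K+1)})/\kappa\ge\Delta\right\}.$$

*Comparison sets:* We draw $N$ independent, uniformly random subsets of $[n]$, each of size $M$, where $2\le M\le n$. Each drawn set is ranked once.

*Rankings:* Each member $i$ of the set receives an independent exponential clock of rate $w_i$. Listing the members by increasing clock value gives a PL ranking. It is reported unchanged with probability $\eta$ and backwards otherwise, independently across samples. In particular,
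$$\Pr[i\text{ is reported before }j]=\frac{1-\beta}2+\beta\,\frac{w_i}{w_i+w_j},\tag{1}$$
which is the comparison law of [1]. We assume $\beta\in(0,1]$ unless stated otherwise.

*Performance metric:* A possibly randomized scheme is *reliable* if it returns the top-$K$ set with probability at least $1-1/n$ for every $\boldsymbol w\in\Omega_\Delta$. The sample complexity $N^*$ is the least $N$ for which a reliable scheme exists when $\eta$ and $\Delta$ are known.

## III. Main Results

Define $\gamma$ by the following table.

| | $\kappa<\sqrt2$ | $\kappa=\sqrt2$ | $\sqrt2<\kappa<2$ | $\kappa\ge2$ |
|---|---|---|---|---|
| $M=2$ | $\beta^2\Delta^2$ | $\beta^2\Delta^2$ | $\beta^2\Delta^2$ | $\beta^2\Delta^2$ |
| $M=3,4$ | $\Delta^2$ | $(\beta^2+\Delta^2)\Delta^2$ | $\beta^2\Delta^2$ | $\beta^2\Delta^2$ |
| $M\ge5$ | $\Delta^2$ | $\Delta^2$ | $\Delta^2$ | $\min\{\beta^2,\Delta^2\}$ |

**Theorem 1 (Reversed rankings).** *For each $\kappa>1$ there are positive constants $c,C,\Delta_0,n_0$ such that the following holds for $n\ge n_0$ and $0<\Delta\le\Delta_0$. For every $K$ and $M$, a polynomial-time scheme that uses neither $\eta$ nor $\Delta$ is reliable whenever*
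$$N\ge C\,\frac{n\log n}{M\gamma}.\tag{2}$$
*Conversely, if $KM\le\beta^2n$, then*
$$N^*\ge c\,\frac{n\log n}{M\gamma}.\tag{3}$$
*The condition on $K$ is not needed for the table entries equal to $\Delta^2$.*

*Proof:* Section IV proves (2), and Section V proves (3). ∎

*Arbitrary reversals:* Suppose that $M\ge3$ and $\kappa<\sqrt2$, or that $M\ge5$ and $\kappa<2$. Then our scheme uses only statistics that are invariant under reversal. It therefore remains reliable, with $O(n\log n/(M\Delta^2))$ samples, against an adversary who inspects all the rankings and reverses any subset of them, even a majority.

*Repeated sets:* The analogue of the design in [1] selects each $M$-set with probability $p$ and ranks it $L$ times. Our converse also holds for that design, with $N=\binom nMpL$. We prove achievability only for the design of Section II.

The threshold at $2$ comes from the following example.

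**Theorem 2 (An invisible item).** *Let $n\ge16$, $2\le M\le n$ and $\beta\in[0,1]$. Suppose that one unknown item has score $2$ and all others have score $1$. Any scheme that finds this item from $N$ rankings, with worst-case error probability at most $1/n$, satisfies*
$$NM\beta^2\ge\tfrac14\,n\log n .$$
*This holds even if the scheme knows $\eta$ and chooses its $M$-sets adaptively. When $\eta=1/2$, every reported ranking is exactly uniform.*

*Proof:* See Section VI-A. ∎

The score gap in this example is a constant. Its difficulty is due entirely to the reversals.

*Another adversary:* In the *reciprocal model*, an adversarial annotator reports a PL ranking with scores $1/w_i$. This model also satisfies (1), so the two adversaries coincide for $M=2$.

**Theorem 3 (Reciprocal scores).** *In the reciprocal model, fix $\kappa>1$. If $n$ is sufficiently large, $\Delta$ is sufficiently small and $KM\le\beta^2n$, then*
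$$N^*\asymp\frac{n\log n}{M\beta^2\Delta^2}.$$

*Proof:* See Section VI-B. ∎

## IV. Algorithm and Achievability Proof of Theorem 1

### A. Algorithm Description

We begin with an idealized calculation. Let an item of score $t$, with clock $T$, face opponents of score $1$. The variable $U=e^{-T}$ has density
$$f_t(x)=tx^{t-1},\qquad 0<x<1 .$$
Given $U$, each opponent finishes after the item independently with probability $U$. The probabilities that the item is the median of three and the median of five are therefore
$$\begin{aligned}p_1(t)&=2\,\mathbb E[U(1-U)]=\frac{2t}{(t+1)(t+2)},\\ p_2(t)&=6\,\mathbb E[U^2(1-U)^2]=\frac{12t}{(t+2)(t+3)(t+4)}.\end{aligned}\tag{4}$$
Neither is affected by reversal. Put
$$\Psi(x,y):=\left(\frac2x-6,\ \frac{12}y-\frac{24}x+12\right).$$
Since $2/p_1=t+3+2/t$ and $12/p_2=t^2+9t+26+24/t$, we obtain
$$\Gamma(t):=\Psi(p_1(t),p_2(t))=\left(\frac{(t-1)(t-2)}t,\ (t-1)(t-2)\right).\tag{5}$$
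Write $\Gamma(t)=(X(t),Y(t))$. Then $t=Y/X$ except at the origin, through which the curve passes at both $t=1$ and $t=2$. Thus the two median probabilities determine the score, apart from this single ambiguity.

To use (5), we need opponents with nearly equal scores. They can be found without knowing the direction of any ranking.

**Lemma 1.** *Let $M\ge4$ and $\varepsilon\in(0,1)$. There are positive constants $\alpha,C_1,n_1$, depending only on $\varepsilon$ and $\kappa$, with the following property. For $n\ge n_1$, a polynomial-time, reversal-invariant procedure maps $N_1\ge C_1n\log n/M$ rankings to a set $R$ with $|R|\ge\alpha n$. With probability at least $1-1/(2n)$, some $\bar w\in[1,\kappa]$ satisfies*
$$\frac1{|R|}\sum_{j\in R}|w_j-\bar w|\le\varepsilon.\tag{6}$$

*Proof:* See Appendix A. ∎

The scheme has three steps.

*Step 1 (reference set).* If $M\ge5$, apply Lemma 1 to the first $\lfloor N/2\rfloor$ rankings, with a constant $\varepsilon=\varepsilon(\kappa)$ chosen below. If $M\le4$, take $R=[n]$ and $\alpha=1$. Set
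$$\xi:=\frac4{\alpha^2}\sqrt{\frac{n\log n}{NM}}.$$

*Step 2 (frequencies).* For each remaining ranking and each item $u$ in it, draw an ordered tuple $J=(j_1,j_2,\dots)$ of $\min\{M-1,4\}$ distinct other members of the set. The draw is uniform and ignores the reported order.

For each pair $\{u,v\}$, keep for $u$ the rankings in which its tuple lies in $R\setminus\{u,v\}$. Among these, record:

- $\hat h_{0,u}$, the frequency with which $u$ is reported before $j_1$;
- $\hat h_{1,u}$, the frequency with which $u$ is the median of $u,j_1,j_2$, if $M\ge3$;
- $\hat h_{2,u}$, the frequency with which $u$ is the median of $u,j_1,\dots,j_4$, if $M\ge5$.

For $M\ge5$, put $z_u=(\hat X_u,\hat Y_u):=\Psi(\hat h_{1,u},\hat h_{2,u})$. Do the same for $v$. We suppress the dependence on the pair.

*Step 3 (duels).* Choose a winner for each pair by the applicable rule below, and return the $K$ items with the most wins. Ties and undefined values are resolved by item index.

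**Rule 1** ($M=2$, or $M\in\{3,4\}$ and $\kappa>\sqrt2$). The larger $\hat h_0$ wins.

**Rule 2** ($M\in\{3,4\}$ and $\kappa\le\sqrt2$). If $\kappa<\sqrt2$, the larger $\hat h_1$ wins. If $\kappa=\sqrt2$, the larger $\hat h_0+\hat h_1$ wins.

**Rule 3** ($M\ge5$ and $\kappa<2$). Choose $x_0>0$ so that $|X(t)|>x_0$ whenever $5/4\le t\le\kappa$. Fix a smooth function $\theta$ that equals $0$ for $|x|\le x_0/2$ and $1$ for $|x|\ge x_0$. The larger $F(z)$ wins, where
$$F(x,y):=\theta(x)\,\frac yx+(1-\theta(x))\,\frac{3-\sqrt{1+4y}}2 .$$
A term with zero weight is omitted.

**Rule 4** ($M\ge5$ and $\kappa\ge2$). Put $\Lambda(x,y):=3y-4x$. The derivative
$$(\Lambda\circ\Gamma)'(t)=6t-13+8/t^2$$
equals $1$ at both zeros of $X$. Hence we can choose $x_0>0$ so that it is at least $1/2$ whenever $t\in[1/\kappa,\kappa]$ and $|X(t)|\le2x_0$. Use the first applicable case:

1. If $|\hat h_{0,u}-\hat h_{0,v}|>2\xi$, the larger $\hat h_0$ wins.
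2. If $\max\{|\hat X_u|,|\hat X_v|\}\le x_0$, the larger $\Lambda(z)$ wins.
3. Otherwise, the larger $\hat Y/\hat X$ wins.

Rule 4 needs the reported direction only to separate items whose scores differ by a constant. The medians resolve smaller differences. This is why the costs $\beta^{-2}$ and $\Delta^{-2}$ add.

### B. Achievability Proof of Theorem 1

It suffices to show that $u$ beats $v$ whenever
$$w_u-w_v\ge\kappa\Delta.\tag{7}$$
Indeed, each top item then has at least $n-K$ wins, and each other item has at most $n-K-1$.

We choose constants in the order $\varepsilon$, $\alpha$, $C$. By (2), $\xi\le4\alpha^{-2}\sqrt{\gamma/C}$. The last choice thus makes $\xi/\sqrt\gamma$ as small a constant as we need, and it also supplies enough samples for Lemma 1.

*Concentration.* Condition on $R$ and fix a pair $\{u,v\}$. For large $n$, each ranking in Step 2 is kept for $u$ with probability at least $\alpha^4M/(2n)$. Given that it is kept, $J$ is a uniform tuple of distinct elements of $R\setminus\{u,v\}$. This distribution is the same for $v$.

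Let $h_i(w)$ be the probability of the event counted by $\hat h_i$ when an item of score $w$ faces such a tuple. Given the number of kept rankings, $\hat h_{i,u}$ is an average of independent indicators with mean $h_i(w_u)$. The same holds for $v$, with the same function $h_i$.

The expected number of kept rankings is at least $4\log n/\xi^2$. For $\xi\le1/4$, Chernoff's bound shows that at least $2\log n/\xi^2$ are kept, except with probability $n^{-8}$. Hoeffding's inequality then bounds the probability of an error exceeding $\xi$ by $2n^{-4}$. A union bound gives, with probability at least $1-1/(2n)$,
$$|\hat h_{i,u}-h_i(w_u)|\le\xi,\qquad|\hat h_{i,v}-h_i(w_v)|\le\xi\tag{8}$$
for all pairs and all recorded $i$. From now on assume (8), and also (6) if $M\ge5$. Together they have probability at least $1-1/n$. Fix a pair satisfying (7).

*Rule 1.* By (1),
$$h_0'(w)\ge\frac{\beta}{(1+\kappa)^2}\qquad(1\le w\le\kappa).\tag{9}$$
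Thus $h_0(w_u)-h_0(w_v)\gtrsim\beta\Delta=\sqrt\gamma$. For large $C$ the difference exceeds $2\xi$, and $u$ wins.

*Rule 2.* Let $j_1,j_2$ have scores $x,y$, and let $u$ have score $w$. The PL order $j_1,u,j_2$ has probability $xw/[(w+x+y)(w+y)]$. Its derivative in $w$ is
$$\frac{x\,[\,y(x+y)-w^2\,]}{(w+x+y)^2(w+y)^2}.$$
Here $y(x+y)\ge2$. The order $j_2,u,j_1$ is symmetric, so $h_1'(w)\gtrsim\sqrt2-w$ on $[1,\kappa]$. Integrating and using (7),
$$h_1(w_u)-h_1(w_v)\gtrsim\Delta(\sqrt2-\kappa)+\Delta^2 .$$
If $\kappa<\sqrt2$, this is at least a constant times $\sqrt\gamma=\Delta$. If $\kappa=\sqrt2$, then (9) shows that $h_0+h_1$ increases by at least a constant times $\beta\Delta+\Delta^2\ge\sqrt\gamma$. In both cases the difference exceeds $4\xi$ for large $C$, and $u$ wins.

*Perturbation of the curve.* Now let $M\ge5$. Put $t_u=w_u/\bar w$ and $t_v=w_v/\bar w$. Then
$$I:=[t_v,t_u]\subseteq[1/\kappa,\kappa],\qquad t_u-t_v\ge\Delta .$$
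Given $J$, the two median probabilities are positive smooth functions of the five scores on the compact set $[1,\kappa]^5$. They and their first derivatives are therefore Lipschitz. When the item has score $\bar wt$ and all opponents have score $\bar w$, they equal $p_1(t)$ and $p_2(t)$.

By (6), each opponent satisfies $\mathbb E|w_{j_r}-\bar w|\le2\varepsilon$ for large $n$. Also, $\Psi$ is smooth when its arguments are bounded away from zero. Hence the curve $\tilde\Gamma(t):=\Psi(h_1(\bar wt),h_2(\bar wt))$ satisfies, for small $\xi$,
$$\begin{gathered}\sup_{t\in I}\left(\|\tilde\Gamma(t)-\Gamma(t)\|+\|\tilde\Gamma'(t)-\Gamma'(t)\|\right)\lesssim\varepsilon,\\ \|z_u-\tilde\Gamma(t_u)\|+\|z_v-\tilde\Gamma(t_v)\|\lesssim\xi .\end{gathered}\tag{10}$$
The implied constants do not depend on $\varepsilon$ or $\alpha$. Because (10) controls derivatives, a constant $\varepsilon$ suffices however small $\Delta$ is.

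**Lemma 2.** *Suppose that the first and second derivatives of $G$ are bounded by $H$ within distance $\rho$ of $\Gamma(I)$, and that $(G\circ\Gamma)'\ge1/2$ on $I$. If $\varepsilon$ and $\xi/\Delta$ are sufficiently small in terms of $H,\rho,\kappa$, then $G(z_u)>G(z_v)$.*

*Proof:* By (10), $\tilde\Gamma(t)$ lies in the disc of radius $\rho$ about $\Gamma(t)$. The points $z_u,z_v$ lie in the corresponding discs at $t_u,t_v$. The chain rule gives $(G\circ\tilde\Gamma)'\ge1/2-O(H\varepsilon)\ge1/4$ on $I$. Integrating and using the second line of (10),
$$G(z_u)-G(z_v)\ge\Delta/4-O(H\xi)>0 .\qquad∎$$

*Rule 3.* If $t\in[1/\kappa,\kappa]$ and $|X(t)|\le x_0$, then $t<5/4$, and so $\sqrt{1+4Y(t)}=3-2t>1/2$. It follows that $F$ is smooth near the compact arc $\Gamma([1/\kappa,\kappa])$ and that $F(\Gamma(t))=t$ on it. Lemma 2 applies with $H,\rho$ depending only on $\kappa$. Since $\sqrt\gamma=\Delta$, item $u$ wins.

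*Rule 4.* In case 1, the decision is correct by (8) and the monotonicity of $h_0$. Otherwise, (8) and (9) give
$$t_u-t_v\le w_u-w_v\le4(1+\kappa)^2\,\xi/\beta .$$
Since $\sqrt\gamma=\min\{\beta,\Delta\}$, a large $C$ makes both this bound and $\xi$ at most $\varepsilon$. By (10), $X(t)$ is then within $O(\varepsilon)$ of both $\hat X_u$ and $\hat X_v$ throughout $I$. Take $\varepsilon$ small enough that this error is at most $x_0/2$.

In case 2 we have $|X|\le2x_0$ on $I$, so Lemma 2 applies to $G=\Lambda$. In case 3 we have $|X|\ge x_0/2$ on $I$, so it applies to $G(x,y)=y/x$ with $\rho=x_0/4$. In both cases $H$ depends only on $\kappa$, and $u$ wins. This proves (2). ∎

## V. Converse Proof of Theorem 1

### A. Raising one score

Choose levels $\bar w,a,b\in[1,\kappa]$ with $b-\max\{a,\bar w\}\ge\kappa\Delta$. Let $\boldsymbol w^0$ give score $b$ to $K-1$ items, score $a$ to two further items $u,v$, and score $\bar w$ to the rest. Obtain $\boldsymbol w^u$ by raising $u$ to $b$, and $\boldsymbol w^v$ by raising $v$ to $b$. These two vectors lie in $\Omega_\Delta$ and have different top-$K$ sets.

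Consider one item ranked against $M-1$ opponents of score $\bar w$. Let $\delta$ be the relative entropy of the reported ranking when that item has score $a$, with respect to its law when the item has score $b$. Put $\bar\delta:=\frac12(b/a-1)^2$.

**Lemma 3.** *For either adversary, $\delta\le\bar\delta$. If $n\ge16$, every reliable scheme satisfies*
$$\frac{NM}n\,\min\left\{\bar\delta,\ \delta+\frac{KM}n\,\bar\delta\right\}\ge\frac14\log n.\tag{11}$$

*Proof:* Let $P^0,P^u$ be the laws of the data under $\boldsymbol w^0,\boldsymbol w^u$. Under $P^0$, one of the two top-$K$ sets is returned with probability at most $1/2$. By symmetry, suppose it is that of $\boldsymbol w^u$. The event that this set is not returned has probability at least $1/2$ under $P^0$ and at most $1/n$ under $P^u$. Data processing gives
$$D(P^0\|P^u)\ge\tfrac12\log n-\log2\ge\tfrac14\log n.\tag{12}$$

A sample contributes to this divergence only if it contains $u$, which has probability $M/n$. Revealing the annotator's type and all the clocks can only increase its contribution. With $r=b/a$, the divergence of $u$'s clock is $r-1-\log r$, or $1/r-1+\log r$ for reciprocal scores. Both are at most $(r-1)^2/2$. Thus every set contributes at most $\bar\delta$, and in particular $\delta\le\bar\delta$.

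Apart from $u$, at most $K$ items have a score other than $\bar w$. Given that a set contains $u$, it contains one of these with probability at most $K(M-1)/(n-1)\le KM/n$. If it contains none, it contributes $\delta$. Summing over samples proves (11). ∎

The divergence is also additive in the design with repeated sets. The same proof therefore gives (11) there, with $N=\binom nMpL$.

### B. The hard instances

Take $\bar w=1$. By the description of $U$ in Section IV-A, an item of score $t$ facing opponents of score $1$ has position $r$ in the PL ranking with probability
$$\pi_t(r)=\binom{M-1}{r-1}\int_0^1x^{M-r}(1-x)^{r-1}f_t(x)\,dx.\tag{13}$$
Define $\pi_t^\pm(r):=\frac12[\pi_t(r)\pm\pi_t(M+1-r)]$. The reported position has law
$$q_t=\pi_t^++\beta\pi_t^- .$$
Given this position, the opponents appear in uniformly random order. Hence $\delta=D(q_a\|q_b)$.

*The adversary-free bound.* Take $a=1$ and $b=1+\kappa\Delta$. Then $\bar\delta\lesssim\Delta^2$, and (11) gives
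$$N^*\gtrsim\frac{n\log n}{M\Delta^2}\tag{14}$$
for every $K$ and $M$. This covers the entries $\Delta^2$. In the remaining cases, assume $KM\le\beta^2n$.

*The case $M\ge5$ and $\kappa\ge2$.* Take $a=1$ and $b=2$, which is allowed when $\Delta\le1/\kappa$. For every $M\ge2$, evaluating (13) gives $\pi_1(r)=1/M$ and
$$\pi_2(r)=\frac{2(M+1-r)}{M(M+1)}=\frac{1+\ell_r}M,\qquad\ell_r:=\frac{M+1-2r}{M+1}.$$
Reversal changes the sign of $\ell_r$. Therefore
$$q_1(r)=\frac1M,\qquad q_2(r)=\frac{1+\beta\ell_r}M.\tag{15}$$
Pair $r$ with $M+1-r$, and use the convexity of $x\mapsto-\log(1-x)$. This gives
$$D(q_1\|q_2)=-\frac1{2M}\sum_{r=1}^M\log(1-\beta^2\ell_r^2)\le\beta^2D(\pi_1\|\pi_2)\le\frac{\beta^2}2,\tag{16}$$
where the last step is $\delta\le\bar\delta$ at $\beta=1$. Lemma 3 now yields $N^*\gtrsim n\log n/(M\beta^2)$. Together with (14), this proves the entry $\min\{\beta^2,\Delta^2\}$.

*The cases $M\le4$.* Here the reversal-invariant part $\pi_t^+$ depends on $t$ only through $p_1=p_1(t)$. For $M=2,3,4$ it equals, respectively,
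$$\left(\tfrac12,\tfrac12\right),\qquad\left(\tfrac{1-p_1}2,\ p_1,\ \tfrac{1-p_1}2\right),\qquad\left(\tfrac{2-3p_1}4,\ \tfrac{3p_1}4,\ \tfrac{3p_1}4,\ \tfrac{2-3p_1}4\right).$$
On $[1,\kappa]$, the entries of $q_t$ are bounded away from zero uniformly in $\beta$, and $\pi_t^-$ is Lipschitz in $t$. Bounding relative entropy by the chi-squared divergence, we get
$$\delta\lesssim(p_1(a)-p_1(b))^2+\beta^2(b-a)^2.\tag{17}$$
We choose $b-a=\kappa\Delta$, so that $(KM/n)\bar\delta\lesssim\beta^2\Delta^2$. Recall that $p_1(t)=2/(3+t+2/t)$.

- If $M=2$, take $a=1$. The first term of (17) is absent, so $\delta\lesssim\beta^2\Delta^2$.
- If $M\in\{3,4\}$ and $\kappa>\sqrt2$, take $ab=2$. For small $\Delta$, both levels are near $\sqrt2$ and lie in $[1,\kappa]$. Since $p_1(a)=p_1(b)$, again $\delta\lesssim\beta^2\Delta^2$.
- If $M\in\{3,4\}$ and $\kappa=\sqrt2$, take $b=\sqrt2$. Then $(a+2/a)-(b+2/b)=(b-a)^2/a$, so $\delta\lesssim\Delta^4+\beta^2\Delta^2$.

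Substituting these bounds in (11) proves the remaining entries of (3). ∎

## VI. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

At $\beta=0$, uniformity follows from (15) and the symmetry among the items of score $1$.

For the lower bound, run the scheme with all scores equal to $1$, and call the resulting law $P^0$. Let $N_u$ be the number of queried sets containing $u$. Since $\sum_uN_u=NM$, more than half of the items satisfy $\mathbb E^0N_u\le2NM/n$. At most one item is returned with $P^0$-probability greater than $1/2$. Choose an item $u$ that satisfies the bound on $\mathbb E^0N_u$ and is returned with probability at most $1/2$.

Let $P^u$ be the law when $u$ has score $2$. The argument for (12) applies. The chain rule for relative entropy and (16) then give
$$\tfrac14\log n\le D(P^0\|P^u)=\mathbb E^0[N_u]\,D(q_1\|q_2)\le\frac{NM\beta^2}n.\qquad∎$$

### B. Proof of Theorem 3

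For achievability, use Rule 1 with $R=[n]$ and $\alpha=1$ for every $M$. Its analysis uses only (1), which holds in the reciprocal model.

For the converse, put $\bar w=\sqrt\kappa$, $t=1+\sqrt\kappa\,\Delta$, $a=\bar w/t$ and $b=\bar wt$. Then $b-\bar w=\kappa\Delta$. For small $\Delta$, these levels lie in $[1,\kappa]$, $t\le5/4$ and $\bar\delta\lesssim\Delta^2$.

Against opponents of score $\bar w$, the reported position is generated as in (13) from a mixture density. That density is $\eta f_{1/t}+(1-\eta)f_t$ at score $a$, and $\eta f_t+(1-\eta)f_{1/t}$ at score $b$. The latter is at least $f_t/2$. Data processing and the chi-squared bound give
$$\delta\le2\beta^2\int_0^1\frac{(f_{1/t}-f_t)^2}{f_t}\,dx=2\beta^2\,\frac{(t-1/t)^2}{2-t^2}\lesssim\beta^2\Delta^2 .$$
Lemma 3 and the condition $KM\le\beta^2n$ complete the proof. ∎

## VII. Conclusion and Further Work

For fresh random comparison sets, small gaps and $KM\le\beta^2n$, we have determined how far longer rankings reduce the adversarial penalty of [1]. Against reversal, three items remove it when $\kappa<\sqrt2$, and five remove it when $\kappa<2$. For $\kappa\ge2$, five items make it additive, and no set size removes it. Against reciprocal scores, it remains multiplicative.

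Several questions remain.

1. What happens when $KM>\beta^2n$? Our upper bounds still hold, but (11) weakens because sets containing two exceptional items can become informative.
2. Can the same rates be achieved on a sparse hypergraph whose sets are ranked many times? This would seem to require accurate estimates of the opponents' scores, which our scheme avoids.
3. What are the best constants? Ours are large for five-way rankings. At $t=\sqrt2$, where $p_1'$ vanishes, $p_2'$ is only about $6\times10^{-4}$. The gain near that score ratio should therefore be expected only for small $\beta$.

## Appendix A: Proof of Lemma 1

Put $\mu_{ij}=(w_i-w_j)/(w_i+w_j)$ and $y_i=\frac1n\sum_j\mu_{ij}\in[-1,1]$. The derivative of $(w-x)/(w+x)$ in $w$ is at least $2/(1+\kappa)^2$ on $[1,\kappa]^2$. Hence
$$|w_i-w_k|\le\tfrac12(1+\kappa)^2\,|y_i-y_k|.\tag{A.1}$$
We estimate $y$ up to sign and then select items with similar estimates.

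*A second-moment matrix.* From each ranked set, draw $Q=\lfloor M/4\rfloor$ disjoint ordered quadruples $(i,j,k,l)$ uniformly, ignoring the reported order. Let $\sigma_{ij}=1$ if $i$ is reported before $j$, and $\sigma_{ij}=-1$ otherwise. With $e_i$ the standard basis vectors, form
$$Z=\sum_{(i,j,k,l)}\sigma_{ij}\sigma_{kl}\,(e_ie_k^{\mathsf T}+e_ke_i^{\mathsf T}).$$
The product $\sigma_{ij}\sigma_{kl}$ is invariant under reversal. Since the four clocks are independent, its mean given the quadruple is $\mu_{ij}\mu_{kl}$.

Let $A$ be the sum of the $N_1$ matrices $Z$, multiplied by $n(n-1)/(2QN_1)$. For $i\ne k$, the entry $\mathbb EA_{ik}$ is the average of $\mu_{ij}\mu_{kl}$ over distinct $j,l\notin\{i,k\}$. It therefore equals $y_iy_k+O(1/n)$. The diagonal of $A$ is zero, so $\|\mathbb EA-yy^{\mathsf T}\|=O(1)$.

Each $Z$ is the signed adjacency matrix of a matching with $Q$ edges. Thus $\|Z-\mathbb EZ\|\le2$ and
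$$\mathbb E(Z-\mathbb EZ)^2\preceq\mathbb EZ^2=\frac{2Q}n\,\mathrm{Id}.$$
By Lemma 4, with probability at least $1-1/(2n)$, the sum of the centered matrices has norm $O(\sqrt{N_1Q\log n/n}+\log n)$. On this event, for $C_1\ge1$,
$$\|A-yy^{\mathsf T}\|\le\zeta n,\qquad\zeta=O\left(C_1^{-1/2}+n^{-1}\right).$$

*Estimating $y$.* Let $\lambda$ be the largest eigenvalue of $A$. Let $\hat y$ be a corresponding unit eigenvector multiplied by $\sqrt{\max\{\lambda,0\}}$. By Weyl's inequality, $\lambda\ge-\zeta n$ and all other eigenvalues lie in $[-\zeta n,\zeta n]$. Therefore $\|A-\hat y\hat y^{\mathsf T}\|\le\zeta n$.

For any vectors $g,g'$, we have $\|gg'^{\mathsf T}+g'g^{\mathsf T}\|\ge\|g\|\,\|g'\|$. Taking $g=\hat y-y$ and $g'=\hat y+y$ gives
$$\|\hat y-y\|\,\|\hat y+y\|\le2\,\|\hat y\hat y^{\mathsf T}-yy^{\mathsf T}\|\le4\zeta n .$$
By Cauchy–Schwarz, one sign $s\in\{-1,1\}$ satisfies $\sum_i|\hat y_i-sy_i|\le2\sqrt\zeta\,n$. Clip the entries of $\hat y$ to $[-1,1]$, which preserves this bound.

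*Selecting $R$.* Take $\alpha$ with $1/\alpha$ an integer, and divide $[-1,1]$ into $1/\alpha$ intervals of length $2\alpha$. Let $R$ consist of the items whose estimates lie in the most populated interval. Then $|R|\ge\alpha n$, and
$$\frac1{|R|^2}\sum_{i,k\in R}|y_i-y_k|\le2\alpha+\frac{4\sqrt\zeta}\alpha .$$
By (A.1), some $k\in R$ satisfies
$$\frac1{|R|}\sum_{i\in R}|w_i-w_k|\le(1+\kappa)^2\left(\alpha+\frac{2\sqrt\zeta}\alpha\right).$$
Choose $\alpha$ small, and then $C_1$ and $n_1$ large, so that the right side is at most $\varepsilon$. This proves (6) with $\bar w=w_k$. ∎

## Appendix B: Matrix Bernstein Inequality

**Lemma 4** (Tropp [18, Theorem 1.4], applied to both signs). *Let $W_1,\dots,W_m$ be independent, mean-zero, symmetric $n\times n$ random matrices with $\|W_i\|\le B$ almost surely. Put $\nu=\|\sum_i\mathbb EW_i^2\|$. For every $x>0$,*
$$\Pr\left[\Big\|\sum_iW_i\Big\|\ge x\right]\le2n\exp\left(-\frac{x^2/2}{\nu+Bx/3}\right).$$
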